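# What Oversampling Buys: The Price of Knowing the Optimal Value in Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately a linear bandit algorithm can know the optimal value $J(\theta^\star)$, the benchmark of its own regret. An agent who is told the best arm estimates this value with variance $\sigma^2/T$. We show that on the unit ball a learner must pay regret of order $d^{3/2}\sqrt T$ to come within a constant factor of this variance, although $d\sqrt T$ suffices for regret minimization alone. For every compact arm set we determine the asymptotic price, with its leading constant, from the Hessian of the support function $J$. Thompson sampling (TS), oversampled by $\sqrt d$ and given a short warm-up, reaches a dimension-free variance at this order of regret on every arm set. We also give the minimax trade-off at finite horizons. There, a small smooth perturbation of the ball can raise the worst-case price to $d^2\sqrt T$.

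## 1 Introduction

In a stochastic linear bandit, a learner pulls arms $x_t\in\mathcal X\subset\mathbb R^d$ and observes $x_t^\top\theta^\star$ in noise of variance $\sigma^2$. Its regret is measured against the optimal value $J(\theta^\star)=\max_{x}x^\top\theta^\star$, which it never observes. This number is often wanted for its own sake, since it tells how much the best decision is worth and how much has been lost so far.

Abeille and Lazaric (2017) analyze TS through the convex function $J$. Their algorithm samples from a distribution about $\sqrt d$ times wider than the posterior, and its regret bound is $\widetilde O(d^{3/2}\sqrt T)$, against $\widetilde O(d\sqrt T)$ for optimistic methods. In a two-dimensional experiment (their Sect. 4), they also notice that $J$ varies by only $t^{-1/2}$ over the sampling ellipsoid, whose width is $t^{-1/4}$. An agent who is told the best arm learns the value at this same rate, with variance $\sigma^2/T$ in any dimension.

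We ask: *how much regret must a learner pay to know the optimal value as well as that agent?* The answer is of order $d^{3/2}\sqrt T$, and oversampling is a way to pay it.

**Related literature.** The factor $\sqrt d$ goes back to Agrawal and Goyal (2013). Later work asks whether it is needed for regret (Hamidi and Bayati, 2020) and how to remove it (Abeille et al., 2025; arXiv:2612.40460).

Value estimation has been studied without a regret constraint. Its worst-case sample complexity in linear bandits lies between $d/\epsilon^2$ and $d^2/\epsilon^2$ (arXiv:2612.11476). For smooth regression functions, Belitser et al. (2012) and Akhavan et al. (2020) estimate the optimal value at rate $T^{-1/2}$. Trade-offs between regret and inference are known for arm gaps (Simchi-Levi and Wang, 2023) and for linear functionals of $\theta^\star$ (arXiv:2612.06557). The optimal value is different, because the best arm is both free and informative about it. The trade-off below comes entirely from the curvature of $J$, and we are not aware of an earlier statement of it.

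Several of our ingredients are known.

- Rusmevichientong and Tsitsiklis (2010) relate regret to information on the ball and analyze exploration followed by greedy play.
- The $\sqrt t$ growth of the design matrix on curved sets appears in Banerjee et al. (2023), Abeille et al. (2025), Fan et al. (2025) and Güçlü et al. (2026).
- Removing a known bias from a quadratic functional is classical (Bickel and Ritov, 1988).
- Lemma 2 follows Le Cam's treatment of superefficiency (van der Vaart, 1998, Ch. 8).

**Contributions.** **1)** For every compact arm set we prove an inequality between regret and the variance of any value estimate, and we show that its constant is sharp (Thm. 1). **2)** We show that TS with oversampling $\sqrt d$ has asymptotic variance at most $\frac53\sigma^2/T$ on every arm set (Thm. 2). On the ball, every level of oversampling is within a constant of the optimal trade-off. **3)** Under a regret budget $B$ and unit noise, we show that the finite-horizon minimax squared error is $1/T+d^3/B^2$ on the ball, and $1/T+d^4/B^2$ on the worst body of bounded curvature (Thm. 3).

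## 2 Preliminaries

**The setting.** Pulling $x_t$ returns $r_{t+1}=x_t^\top\theta^\star+\xi_{t+1}$. Let $x^\star(\theta)$ be a Borel choice of maximizer of $x^\top\theta$ over $\mathcal X$, and let $J(\theta)$ be the maximum. The gap of an arm is $\Delta_\theta(x)=J(\theta)-x^\top\theta$, and the regret is $R(T)=\sum_{t\le T}\Delta_{\theta^\star}(x_t)$. A *strategy* specifies, for each horizon $T$, a possibly randomized policy and an estimate $\widehat J$ computed from its observations.

**Notations.** We write $\|x\|_M^2=x^\top Mx$, $x^{\otimes2}=xx^\top$ and $a\wedge b=\min(a,b)$. Limits are taken as $T\to\infty$ with everything else fixed.

**Assumption 1 (Arm set).** $\mathcal X$ is a compact subset of the unit ball of $\mathbb R^d$, with $d\ge2$, and contains a basis $b_1,\dots,b_d$.

**Assumption 2 (Noise).** The $\xi_t$ are i.i.d. $\mathcal N(0,\sigma^2)$, and $\sigma>0$ is known.

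**Assumption 3 (Parameter).** $\theta^\star$ is drawn from a law $\pi$ with a density. Almost surely, $\|\theta^\star\|\le S$ and $J(\theta^\star)\ne0$.

The law $\pi$ may be concentrated on an arbitrarily small set of positive measure. It serves to exclude strategies that guess $\theta^\star$, and TS will not use it. Statements for fixed parameters are in Sect. 6.

**Definition 1.** The *regret constant* and the *asymptotic variance* of a strategy are
$$\mathsf R=\sup_{M}\limsup_{T}\mathbb E\Big[\frac{R(T)}{\sqrt T}\wedge M\Big],\qquad \mathsf V=\sup_M\limsup_T\mathbb E\big[T(\widehat J-J(\theta^\star))^2\wedge M\big].$$
For $\nu>0$, the *price* $\mathsf P(\nu)$ is the infimum of $\mathsf R$ over strategies with $\mathsf V\le(1+\nu)\sigma^2$.

The truncation is the usual one in asymptotic statistics. Lower bounds remain true without it.

**Technical tools.** We use the second derivative of $J$.

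**Proposition 1** (Alexandrov; see Villani, 2009, Thm. 14.25). *Lebesgue-almost every $\theta_0$ is a* smooth point*, in the following sense. Put $x_0=x^\star(\theta_0)$. There is a matrix $H=H(\theta_0)\succeq0$ such that, with*
$$q(\theta)=J(\theta_0)+x_0^\top(\theta-\theta_0)+\tfrac12\|\theta-\theta_0\|_H^2,$$
*we have for all $h$*
$$|J(\theta_0+h)-q(\theta_0+h)|\le\omega(\|h\|)\|h\|^2,\qquad \|x^\star(\theta_0+h)-x_0-Hh\|\le\omega(\|h\|)\|h\|,\tag{1}$$
*where $\omega$ is nondecreasing and tends to $0$ at $0$.*

Since $\mathcal X$ is bounded, we may take $\omega$ bounded. Homogeneity of $J$ gives $H\theta_0=0$, so $k(\theta_0):=\operatorname{rank}H(\theta_0)\le d-1$.

The gap can be written as $\Delta_{\theta'}(x^\star(\theta))=J(\theta')-J(\theta)-x^\star(\theta)^\top(\theta'-\theta)$. Hence (1) implies
$$\Big|\Delta_{\theta'}(x^\star(\theta))-\tfrac12\|\theta-\theta'\|_H^2\Big|\le2\omega(\ell)\ell^2,\qquad \ell=\|\theta-\theta_0\|+\|\theta'-\theta_0\|.\tag{2}$$
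Finally, if $\theta\sim\mathcal N(\widehat\theta,\sigma^2V^{-1})$, then
$$\operatorname{Var}q(\theta)=\sigma^2\|x_0+H(\widehat\theta-\theta_0)\|_{V^{-1}}^2+\frac{\sigma^4}2\operatorname{tr}\big[(HV^{-1})^2\big].\tag{3}$$

## 3 Thompson Sampling as a Value Estimator

Fix a scale $\beta>0$ and a warm-up parameter $\varepsilon>0$. Let $\mathcal D$ be a distribution on $\mathbb R^d$ with mean zero, identity covariance and finite fourth moment.

> **Algorithm TS$(\beta,\varepsilon)$.**
> 1. Pull each $b_i$ exactly $n=\lceil\varepsilon\sqrt T\rceil$ times. Let $V_1=n\sum_ib_i^{\otimes2}$, and let $\widehat\theta_1$ be the least-squares estimate.
> 2. For $t=1,\dots,N$, where $N=T-dn$:
>    - draw $\eta_t\sim\mathcal D$ and set $\widetilde\theta_t=\widehat\theta_t+\beta V_t^{-1/2}\eta_t$;
>    - pull $x_t=x^\star(\widetilde\theta_t)$;
>    - set $V_{t+1}=V_t+x_t^{\otimes2}$ and $\widehat\theta_{t+1}=V_{t+1}^{-1}(V_t\widehat\theta_t+x_tr_{t+1})$.
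> 3. Return the mean $\widehat J$ of $J$ under $\mathcal N(\widehat\theta_{N+1},\sigma^2V_{N+1}^{-1})$.

Step 2 is the scheme of Abeille and Lazaric with a constant scale. For Gaussian $\mathcal D$, the choice $\beta=\sigma$ is posterior sampling. The choice $\beta=\sigma\sqrt d$ is their oversampling without its logarithm. The warm-up replaces their regularization, and $\varepsilon$ can be as small as we like. Step 3 averages $J$ over samples that are *not* inflated.

We compare this algorithm with all others through the following quantity.

**Definition 2.** A *design* is a finitely supported measure $\mu$ on $\mathcal X$ such that $W_\mu=\sum_x\mu(x)x^{\otimes2}$ is invertible. At a smooth point $\theta$, its cost and its residual variance are
$$c_\theta(\mu)=\sum_x\mu(x)\Delta_\theta(x),\qquad v_\theta(\mu)=\operatorname{tr}\big[(H(\theta)W_\mu^{-1})^2\big].$$
The *effective dimension* is $\kappa(\theta)=\inf_\mu\big(4c_\theta(\mu)^2v_\theta(\mu)\big)^{1/3}$.

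By continuity, the infimum may be taken over a fixed countable family of designs, so $\kappa$ is measurable. We write $\bar\kappa$ and $\bar k$ for the averages of $\kappa$ and $k$ under $\pi$. The next lemma is proved in App. A.

**Lemma 1.** *For every arm set, $\kappa(\theta)\le k(\theta)\le d-1$. On the unit ball, $\kappa(\theta)=d-1$.*

## 4 Sketch of the proof

This section is informal. Take the unit ball, $\|\theta^\star\|=1$ and $k=d-1$. Suppose that the design matrix has eigenvalue $s$ in each of the $k$ directions orthogonal to $\theta^\star$.

*Step 1 (cost of information).* An arm at a small distance $a$ from the best arm has gap $a^2/2$. It adds $a^2$ to the information in one direction. The regret is therefore about $ks/2$.

*Step 2 (the part of the value that cannot be measured).* By pulling its greedy arm, the learner measures the value of that arm with variance $\sigma^2/T$. The gap of the arm is distributed like $\frac{\sigma^2}{2s}\chi^2_k$. Its mean is known and can be added back. Its fluctuation is not known, and has variance $\sigma^4k/(2s^2)$. This variance is $O(\sigma^2/T)$ only if $s\gtrsim\sigma\sqrt{kT}$, which costs regret $\sigma k^{3/2}\sqrt T$.

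*Step 3 (oversampling).* TS perturbs each direction with variance $\beta^2/s$. Thus $\dot s=\beta^2/s$, and $s=\beta\sqrt{2T}$ at the horizon. The required level is reached when $\beta$ is of order $\sigma\sqrt d$.

## 5 Formal Proof

We prove the following two results under Asm. 1–3.

**Theorem 1.** *Every strategy with finite $\mathsf R$ and $\mathsf V$ satisfies $\mathsf V\ge\sigma^2$ and*
$$\mathsf R^2\,(\mathsf V-\sigma^2)\ge\frac{\sigma^4\bar\kappa^3}{8}.\tag{4}$$
*Moreover, for every $\nu>0$,*
$$\sigma\sqrt{\frac{\bar\kappa^3}{8\nu}}\le\mathsf P(\nu)\le\sigma\sqrt{\frac{\bar\kappa^3}{8\nu}}+\sigma\sqrt{\frac{\bar k\nu}2}.\tag{5}$$

**Theorem 2.** *TS$(\beta,\varepsilon)$ satisfies*
$$\mathsf R\le\frac{\bar k}{\sqrt2}\Big(\beta+\frac{\sigma^2}\beta\Big)+2dS\varepsilon,\qquad \mathsf V\le\sigma^2\Big(1+\frac{2\bar k\sigma^2}{3\beta^2}\Big).$$

The two sides of (5) meet as $\nu\to0$, so the constant in (4) is sharp on every arm set. On the ball, $\mathsf P(\nu)$ equals $\sigma(d-1)^{3/2}/\sqrt{8\nu}$ up to a factor $1+2\nu/(d-1)$. Any strategy with $\mathsf R=O(\sigma d)$ there has $\mathsf V=\Omega(\sigma^2d)$.

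With $\beta=\sigma\sqrt d$ and $\varepsilon$ small enough, Thm. 2 gives
$$\mathsf R\le\sigma d^{3/2}/\sqrt2,\qquad \mathsf V\le\tfrac53\sigma^2$$
on every arm set. On the ball, as $\varepsilon\to0$, the regret bound of TS is within a factor $\sqrt{8/3}\,(1+\sigma^2/\beta^2)$ of the price of the variance it guarantees.

The proof has four steps. We **1)** reduce to a Gaussian model around one smooth point, **2)** prove (4), **3)** bound the information collected by TS, and **4)** deduce its regret and variance. The upper bound in (5) is proved in App. B.

**Step 1 (A local Gaussian model).** Let $n$ and $V_1$ be as in the algorithm, and let $Z\sim\mathcal N(0,\sigma^2V_1^{-1})$. We compare two experiments.

- Under $\mathbb P$, draw $\theta^\star\sim\pi$ independently of $Z$, and set $\theta_0=\theta^\star+Z$.
- Under $\mathbb Q$, draw $\theta_0\sim\pi$ independently of $Z$, and set $\theta^\star=\theta_0-Z$.

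In both, the same policy then interacts with $\theta^\star$. It may depend on $\theta_0$. For a strategy that starts with the warm-up, $\mathbb P$ is the real experiment and $\theta_0=\widehat\theta_1$.

**Lemma 2.** *The total variation distance between $\mathbb P$ and $\mathbb Q$ tends to $0$. Under both, $H(\theta^\star)-H(\theta_0)\to0$ in probability.*

*Proof.* Let $p$ be the density of $\pi$. The two densities of $(\theta^\star,\theta_0)$ are at $L^1$ distance $\mathbb E\|p(\cdot+Z)-p\|_1$. This tends to $0$, because translation is continuous in $L^1$. Given this pair, the rest of the experiment has the same law under both measures.

By Lusin's theorem, $H$ agrees with a continuous function outside a set of arbitrarily small $\pi$-measure. The laws of $\theta^\star$ and $\theta_0$ both tend to $\pi$ in total variation, and $\theta^\star-\theta_0\to0$. The second claim follows. ∎

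Let $\mathbb E_0$ denote expectation under $\mathbb Q$ given $\theta_0$. For any $X_T\ge0$, Lemma 2 and the reverse Fatou lemma give
$$\limsup_T\mathbb E_{\mathbb P}[X_T\wedge M]\le\int\limsup_T\mathbb E_0[X_T]\,\pi(d\theta_0).\tag{6}$$

We may therefore work at a fixed smooth point $\theta_0$ with $J(\theta_0)\ne0$, and hence $x_0\ne0$. The symbols $H$, $k$ and $q$ refer to this point. Let $\mathcal F_t$ contain $\theta_0$ and the history before round $t$, and start the least-squares recursion from $(\theta_0,V_1)$. Under $\mathbb Q$, for every policy,
$$\theta^\star\mid\mathcal F_t\sim\mathcal N(\widehat\theta_t,\sigma^2V_t^{-1}).$$
In particular, $m_t=\widehat\theta_t-\theta_0$ is a martingale closed by $-Z$. Since $V_t\succeq V_1$, uniformly in $t$ we have
$$\|V_t^{-1}\|=O(T^{-1/2}),\qquad\text{and $m_t$ and $Z$ are $O(T^{-1/4})$ in every $L^p$.}\tag{7}$$

**Step 2 (The lower bound).** Take any strategy with finite $\mathsf R$ and $\mathsf V$. Run it for $T$ rounds in the experiments of Step 1, where it ignores $\theta_0$. Let $V=V_{T+1}$, and let $\mathcal F$ be generated by $\mathcal F_{T+1}$ and $\widehat J$. Define
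$$X=\frac{R(T)+n\sum_i\Delta_{\theta^\star}(b_i)}{\sqrt T},\qquad Y=T\operatorname{tr}\big[(H(\theta^\star)V^{-1})^2\big].$$

We first bound the variance from below, working under $\mathbb Q$. Since $\mathsf R<\infty$, we have $R(T)=O_P(\sqrt T)$. The numbers $x_t^\top\theta_0$ are bounded, and
$$|x_t^\top\theta_0-J(\theta_0)|\le\Delta_{\theta^\star}(x_t)+2\|Z\|.$$
It follows that $\|\theta_0\|_V^2/T\to J(\theta_0)^2$ in probability. By Cauchy–Schwarz and $H\theta_0=0$,
$$T\|x_0+Hm_{T+1}\|_{V^{-1}}^2\ge\frac{TJ(\theta_0)^2}{\|\theta_0\|_V^2}=1+o_P(1).$$
The matrix $\sqrt T\,V^{-1}$ is bounded, so Lemma 2 lets us replace $H$ by $H(\theta^\star)$ in the last term of (3). We obtain
$$T\operatorname{Var}\big(q(\theta^\star)\mid\mathcal F\big)\ge\sigma^2+\frac{\sigma^4}2Y-o_P(1).\tag{8}$$

By (1),
$$\sqrt T\big(J(\theta^\star)-\widehat J\big)=\sqrt T\big(q(\theta^\star)-\widehat J\big)+o_P(1).$$
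Given $\mathcal F$, the main term is a polynomial of degree at most two in a Gaussian vector. Its second moment is at least the left side of (8). The next lemma, proved in App. A, handles the truncation.

**Lemma 3.** *For all $L,\delta>0$ there is $M$ with the following property. Every polynomial $g$ of degree at most two in a standard Gaussian vector of $\mathbb R^d$ satisfies $\mathbb E[g^2\wedge M]\ge(1-\delta)(\mathbb E[g^2]\wedge L)$.*

We apply it conditionally on $\mathcal F$, with $L=\sigma^2+\sigma^4K/2$. The $o_P(1)$ terms vanish in the limit, because $y\mapsto y^2\wedge M$ is bounded and Lipschitz. Letting $\delta\to0$ gives, for every $K>0$,
$$\mathsf V\ge\sigma^2+\frac{\sigma^4}2\limsup_T\mathbb E[Y\wedge K].\tag{9}$$
By Lemma 2, this limit is the same under $\mathbb P$ and $\mathbb Q$.

We now bring in the regret. The pulled arms, together with mass $n$ on each $b_i$, form a design with matrix $V$. Therefore $\kappa(\theta^\star)^3\le4X^2Y$. By the AM–GM inequality, for every $s>0$,
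$$\kappa(\theta^\star)\le\frac{4X}{3s}+\frac{s^2Y}3.$$
Since $\kappa\le d$, this remains true with $X\wedge K$ and $Y\wedge K$ when $K$ is large. Also, $\limsup_T\mathbb E[X\wedge K]\le\mathsf R+2dS\varepsilon$. Taking expectations, using (9) and letting $\varepsilon\to0$, we get
$$\bar\kappa\le\frac{4\mathsf R}{3s}+\frac{2s^2(\mathsf V-\sigma^2)}{3\sigma^4}.$$
The infimum of the right side over $s$ is $\big(8\mathsf R^2(\mathsf V-\sigma^2)/\sigma^4\big)^{1/3}$. This proves (4) and the lower bound in (5).

**Step 3 (Information collected by TS).** We now run TS under $\mathbb Q$, with $\theta_0$ fixed. Write $\zeta_t=\beta V_t^{-1/2}\eta_t$ and
$$x_t=x_0+Hh_t+\rho_t,\qquad h_t=m_t+\zeta_t.\tag{10}$$
By (7), $h_t$ is $O(T^{-1/4})$ in $L^4$, uniformly in $t$. For every $\ell>0$, (1) gives
$$\mathbb E_0\|\rho_t\|^2\le\omega(\ell)^2\,\mathbb E_0\|h_t\|^2+\|\omega\|_\infty^2\,\ell^{-2}\,\mathbb E_0\|h_t\|^4.$$
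Hence $\max_t\mathbb E_0\|\rho_t\|^2=o(T^{-1/2})$. The same splitting controls the other remainders from (1) and (2) below.

Let $\gamma_t$ be the least number such that $H\preceq\gamma_tV_t$. It is nonincreasing in $t$, and it is always $O(T^{-1/2})$.

**Lemma 4.** *With probability tending to one, $\gamma_t\le1/(\beta\sqrt{2t})$ for all $t\le N+1$.*

*Proof.* We may assume $H\neq0$. Put $s_t=1/(\gamma_t\sqrt T)$, which is at least a constant $u_0>0$. Fix an integer $L$ and let $t_j=1+\lfloor jN/L\rfloor$ for $0\le j\le L$. Consider a block $I=[t,t')$ with $t=t_j$ and $t'=t_{j+1}$, and denote averages over $I$ by a bar. By (10),
$$V_{t'}-V_t\succeq\sum_{i\in I}(x_i-\bar x)^{\otimes2}=H\sum_{i\in I}(h_i-\bar h)^{\otimes2}H+o_P(\sqrt T).$$
The martingale sums $\sum_Im_i\zeta_i^\top$ and $\sum_I(\zeta_i^{\otimes2}-\beta^2V_i^{-1})$ are $O(1)$ in $L^2$. The sum $\sum_I\zeta_i$ is $O(T^{1/4})$ in $L^2$. Thus
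$$\sum_I(h_i-\bar h)^{\otimes2}=\sum_I(m_i-\bar m)^{\otimes2}+\beta^2\sum_IV_i^{-1}+O_P(1).$$
We drop the first sum, use $V_i^{-1}\succeq V_{t'}^{-1}$, and absorb the errors into $V_{t'}$ by (7). This gives
$$(1+o_P(1))\,V_{t'}\succeq V_t+\frac{\beta^2T}{L}HV_{t'}^{-1}H.$$
Evaluate both sides at a vector $v$ with $Hv=\gamma_{t'}V_{t'}v$ and $\|v\|_{V_{t'}}=1$. Since $\|v\|_{V_t}^2\ge\|v\|_H^2/\gamma_t=\gamma_{t'}/\gamma_t$, we find
$$1+o_P(1)\ge\frac{s_t}{s_{t'}}+\frac{\beta^2}{Ls_{t'}^2}.$$

The right side increases with $s_t$ and strictly decreases with $s_{t'}$. By induction on $j$, we get $s_{t_j}\ge u_j-o_P(1)$, where $u_{j+1}>0$ solves $u_{j+1}(u_{j+1}-u_j)=\beta^2/L$. This recursion gives
$$u_{j+1}^2-u_j^2=\frac{2\beta^2}L-(u_{j+1}-u_j)^2,\qquad 0\le u_{j+1}-u_j\le\frac{\beta^2}{Lu_0}.$$
For $L$ large enough and all $j\le L$, it follows that
$$u_j^2\ge u_0^2+\frac{2\beta^2j}L-\frac{\beta^4}{Lu_0^2}>\frac{2\beta^2(j+1)}L.$$
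Given $t\le N+1$, take the largest $j$ with $t_j\le t$. Then $t\le(j+1)T/L$ and $s_t\ge s_{t_j}$. So with probability tending to one, $s_t^2\ge2\beta^2t/T$ for all such $t$. ∎

**Step 4 (Regret and variance of TS).** By Lemma 4, uniformly in $t$,
$$a_t:=\mathbb E_0\operatorname{tr}(HV_t^{-1})\le k\,\mathbb E_0\gamma_t\le\frac k{\beta\sqrt{2t}}+o(T^{-1/2}).\tag{11}$$
By (2), the expected gap at round $t$ is
$$\tfrac12\mathbb E_0\|\widetilde\theta_t-\theta^\star\|_H^2+o(T^{-1/2})=\tfrac12(\beta^2+\sigma^2)a_t+o(T^{-1/2}).$$
The warm-up costs at most $2dn\|\theta^\star\|$. Summing (11) and applying (6) gives the bound on $\mathsf R$.

For the variance, write $V=V_{N+1}$ and $\gamma=\gamma_{N+1}$. Bars now denote averages over $t\le N$, and we put $w=m_{N+1}-\bar m$.

Under $\mathbb Q$, the estimate $\widehat J$ is the posterior mean of $J(\theta^\star)$. By (1), $J(\theta^\star)-q(\theta^\star)$ is $o(T^{-1/2})$ in $L^2$, so it suffices to bound the expectation of (3). Averaging (10) gives
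$$x_0+Hm_{N+1}=\bar x+Hw-(H\bar\zeta+\bar\rho).$$
The $V^{-1}$-norm of the last term is $o(T^{-1/2})$ in $L^2$, so this term can be ignored. Since $V\succeq N\bar x^{\otimes2}$, we also have $\|\bar x\|_{V^{-1}}^2\le1/N$.

The cross term $\bar x^\top V^{-1}Hw$ is negligible. To see this, write $V=\Lambda+N\bar x^{\otimes2}$ with $\Lambda=V_1+\sum_t(x_t-\bar x)^{\otimes2}$. Both $\Lambda/\sqrt T$ and its inverse are $O_P(1)$, and $\bar x\to x_0\ne0$. Hence
$$V^{-1}\bar x=\frac{\Lambda^{-1}\bar x}{1+N\bar x^\top\Lambda^{-1}\bar x}=O_P(1/T).$$
So $T\bar x^\top V^{-1}Hw\to0$ in probability. It is bounded in $L^2$ by Cauchy–Schwarz and (7), so its mean also tends to $0$.

For the remaining terms, we use
$$\|Hw\|_{V^{-1}}^2\le\gamma\|w\|_H^2,\qquad \operatorname{tr}[(HV^{-1})^2]\le\gamma\operatorname{tr}(HV^{-1}).$$
By (7), the event where the conclusion of Lemma 4 fails contributes $o(1/T)$ to their expectations. Therefore
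$$\mathbb E_0\big(\widehat J-J(\theta^\star)\big)^2\le\frac{\sigma^2}N+\frac{\sigma^2}{\beta\sqrt{2N}}\Big(\mathbb E_0\|w\|_H^2+\frac{\sigma^2}2a_{N+1}\Big)+o(1/T).\tag{12}$$

Finally, $w=\sum_{t\le N}\frac tN(m_{t+1}-m_t)$. The increments are orthogonal, and $\mathbb E_0\|m_{t+1}-m_t\|_H^2=\sigma^2(a_t-a_{t+1})$. Summation by parts and (11) give
$$\mathbb E_0\|w\|_H^2+\sigma^2a_{N+1}=\sigma^2\sum_{t\le N}\frac{2t-1}{N^2}a_t\le\frac{4k\sigma^2}{3\beta\sqrt{2N}}+o(T^{-1/2}).$$
Inserting this in (12) and applying (6) completes the proof of Thm. 2. ∎

## 6 Extensions

**Fixed parameters.** Define $\mathsf R(\theta)$ and $\mathsf V(\theta)$ as in Def. 1, with $\theta^\star=\theta$ fixed. For every strategy, (4) holds with $\mathsf R(\theta)$, $\mathsf V(\theta)$ and $\kappa(\theta)$ at almost every $\theta$ where $J(\theta)\ne0$ and both quantities are finite.

Suppose otherwise. Then there are rationals $r>0$, $v$ and $\kappa_0$ with $r^2(v-\sigma^2)<\sigma^4\kappa_0^3/8$, and a bounded set of positive measure on which $J\neq0$, $\mathsf R\le r$, $\mathsf V\le v$ and $\kappa\ge\kappa_0$. By the reverse Fatou lemma, the uniform law on this set contradicts Thm. 1.

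**Finite horizons.** The exponent $3/2$ also holds without limits or priors. Let $\sigma=1$ and $\Theta=\{1\le\|\theta\|\le2\}$. For a regret budget $B$, define
$$\mathcal M(\mathcal X,T,B)=\inf\Big\{\sup_{\theta^\star\in\Theta}\mathbb E\big(\widehat J-J(\theta^\star)\big)^2\ :\ \sup_{\theta^\star\in\Theta}\mathbb E R(T)\le B\Big\},$$
where the infimum is over strategies.

Call a convex body *round* if it satisfies three conditions:

- $J$ is smooth away from the origin;
- $\frac12\|\cdot\|\le J\le\|\cdot\|$;
- both $J-\frac12\|\cdot\|$ and $2\|\cdot\|-J$ are convex.

The last condition says that all radii of curvature lie in $[\frac12,2]$.

**Theorem 3.** *Let $d\ge2$ and $24d\sqrt T\le B\le T$. Up to absolute constants,*
$$\mathcal M(\text{unit ball},T,B)\asymp\frac1T+\frac{d^3}{B^2},\qquad\sup_{\mathcal X\text{ round}}\mathcal M(\mathcal X,T,B)\asymp\frac1T+\frac{d^4}{B^2}.$$

The proof is in App. C. A squared error of order $1/T$ thus costs $d^{3/2}\sqrt T$ on the ball, as soon as this budget is at most $T$. On the worst round body, which depends on $B$, it costs $d^2\sqrt T$. In particular, no algorithm can satisfy the guarantee of Thm. 2 uniformly over round bodies and parameters.

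**Knowing one's own regret.** Suppose the learner reports an estimate $\widehat R$ of $R(T)$. Define $\mathsf U$ like $\mathsf V$, with the loss $(\widehat R-R(T))^2/T$.

Given the history, $R(T)$ differs from $TJ(\theta^\star)$ by a known linear function of $\theta^\star$. This changes only the first term of (3). Dropping that term in Step 2 gives
$$\mathsf R^2\,\mathsf U\ge\sigma^4\bar\kappa^3/8$$
whenever both factors are finite.

For TS, let $\widehat R$ be the mean of $R(T)$ when $\theta^\star$ is drawn from the Gaussian in step 3 of the algorithm. The regret of the warm-up has posterior standard deviation $O(T^{1/4})$. The rest of the regret is $N(J(\theta^\star)-\bar x^\top\theta^\star)$, so $\bar x$ cancels in Step 4. This gives $\mathsf U\le2\bar k\sigma^4/(3\beta^2)$. With $\beta=\sigma\sqrt d$, TS therefore knows its own regret to within $O(\sigma\sqrt T)$, whatever the dimension.

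**Posterior sampling without warm-up.** One point of the trade-off has a finite-time bound on every arm set. Let $\theta^\star\sim\mathcal N(0,\sigma^2I/\lambda)$ with $\lambda\ge1$. Run exact posterior sampling from $V_1=\lambda I$, and let $\widehat J$ be the posterior mean of $J$. Put
$$g_t=\mathbb E\|x_t\|_{V_t^{-1}}^2=\mathbb E\|\nabla J(\theta^\star)\|_{V_t^{-1}}^2.$$

As in Russo and Van Roy (2014), the expected gap at round $t$ equals $\mathbb E[x^\star(\theta^\star)^\top(\theta^\star-\widehat\theta_t)]$, which is at most $\sigma\sqrt{dg_t}$.

The Gaussian Poincaré inequality, also applied to support functions by Perneczky et al. (2026), gives $\mathbb E\operatorname{Var}(J(\theta^\star)\mid\mathcal F_t)\le\sigma^2g_t$. The left side is nonincreasing in $t$.

The elliptical potential bound (Abeille and Lazaric, 2017, Prop. 2) gives $\sum_{t\le T}g_t\le2d\log(1+T/\lambda)$. Together, these facts yield
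$$\mathbb ER(T)\cdot\sqrt{\mathbb E\big(\widehat J-J(\theta^\star)\big)^2}\le2\sigma^2d^{3/2}\log(1+T/\lambda).$$

## 7 Discussion

The extra $\sqrt d$ in the regret of linear TS was introduced to secure optimism. Our results give it a second role. On the ball, any method that removes it loses a factor of order $d$ in the variance with which it can know the optimal value.

**About the scope.** Thms. 1 and 2 are asymptotic, assume Gaussian noise, and give no rate of convergence. Thm. 2 is averaged over an arbitrary density, and it concerns TS with a constant scale and a warm-up. We have not shown that it holds at every smooth point, or that the warm-up can be dropped. Its bounds involve $k$, so we make no optimality claim for TS when $\kappa$ is much smaller than $k$.

**About uniform bounds.** The hard parameters behind the $d^4$ term of Thm. 3 are carefully placed. It remains open whether regret $\widetilde O(d^{3/2}\sqrt T)$ buys a dimension-free error under a Gaussian prior, on every round body, at horizons polynomial in $d$.

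## Appendix A: Proofs of Lemmas 1 and 3

*Proof of Lemma 1.* Write $H=H(\theta)$, $k=k(\theta)$ and $x_0=x^\star(\theta)$. Choose $v_1,\dots,v_k$ orthonormal for the form $H$, so that $\sum_i(Hv_i)^{\otimes2}=H$. For $h,\delta>0$, consider the design with

- mass $h^{-2}$ on each $y_i=x^\star(\theta+hv_i)$,
- mass $kh^{-2}/\delta$ on $x_0$,
- mass $\delta$ on each $b_i$.

By (2), its cost tends to $k/2+O(\delta)$ as $h\to0$. Moreover,
$$y_i^{\otimes2}+\delta^{-1}x_0^{\otimes2}\succeq\frac{(y_i-x_0)^{\otimes2}}{1+\delta},\qquad\frac{y_i-x_0}h\to Hv_i.$$
For small $h$, the mass on the $b_i$ absorbs the error, and $W_\mu\succeq H/(1+\delta)$. Hence $v_\theta(\mu)\le k(1+\delta)^2$. Letting $\delta\to0$ gives $\kappa^3\le k^3$.

On the ball, let the columns of $U$ form an orthonormal basis of $\theta^\perp$. Then $H=UU^\top/\|\theta\|$ and $\Delta_\theta(x)\ge\frac12\|\theta\|\|U^\top x\|^2$. Since $U^\top W_\mu^{-1}U\succeq(U^\top W_\mu U)^{-1}$, Jensen's inequality gives
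$$v_\theta(\mu)\ge\frac{(d-1)^3}{\|\theta\|^2(\operatorname{tr}U^\top W_\mu U)^2}\ge\frac{(d-1)^3}{4c_\theta(\mu)^2}.\qquad∎$$

*Proof of Lemma 3.* The polynomials with $\mathbb Eg^2=1$ form a compact set in a finite-dimensional space, so their fourth moments are bounded. Hence there is $M_0$ such that $\mathbb E[g^2\wedge M_0]\ge1-\delta$ for all of them. For general $g$ with $v=\mathbb Eg^2>0$, take $M=LM_0$ and use
$$g^2\wedge LM_0\ge(v\wedge L)\big((g^2/v)\wedge M_0\big).\qquad∎$$

## Appendix B: The upper bound in Theorem 1

Fix $\varepsilon,s>0$, and put $\kappa_\varepsilon=\kappa(\theta_0)+\varepsilon$ at a smooth point $\theta_0$. Multiplying a design by $a$ multiplies its cost by $a$ and its residual variance by $a^{-2}$. So some design satisfies
$$c_{\theta_0}(\mu)<\kappa_\varepsilon/2,\qquad v_{\theta_0}(\mu)<\kappa_\varepsilon.$$
Let $\mu$ be the first such design in a fixed countable dense family. The strategy is as follows.

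1. Run the warm-up, and set $\theta_0=\widehat\theta_1$.
2. Pull each arm $x$ in the support of $\mu$ exactly $\lceil s\sqrt T\mu(x)\rceil$ times. Let $(\widehat\theta,V)$ be the least-squares pair of all data so far.
3. Pull $\widehat x=x^\star(\widehat\theta)$ in the remaining rounds, and let $\bar r$ be their average reward. Return $\widehat J=\bar r+\frac12\sigma^2\operatorname{tr}(H(\theta_0)V^{-1})$.

If $\theta_0$ is not smooth, or no round is left for the third phase, act arbitrarily.

Fix a smooth $\theta_0$ and work under $\mathbb Q$. The third phase has $T-O(\sqrt T)$ rounds. The matrix $V$ is deterministic and satisfies $V\succeq s\sqrt T\,W_\mu$. By (2) and (7),
$$\Delta_{\theta^\star}(\widehat x)=\tfrac12\|\widehat\theta-\theta^\star\|_H^2+o(T^{-1/2})\quad\text{in }L^2.$$
The mean and the variance of the main term are, respectively,
$$\frac{\sigma^2}2\operatorname{tr}(HV^{-1})\le\frac{\sigma^2\sqrt{k\kappa_\varepsilon}}{2s\sqrt T},\qquad\frac{\sigma^4}2\operatorname{tr}[(HV^{-1})^2]\le\frac{\sigma^4\kappa_\varepsilon}{2s^2T}.$$
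The noise of the third phase is independent of this term. The second phase has expected regret at most $\frac12s\kappa_\varepsilon\sqrt T+o(\sqrt T)$. By (6) and Cauchy–Schwarz,
$$\mathsf V\le\sigma^2+\frac{\sigma^4(\bar\kappa+\varepsilon)}{2s^2},\qquad\mathsf R\le2dS\varepsilon+\frac{s(\bar\kappa+\varepsilon)}2+\frac{\sigma^2\sqrt{\bar k(\bar\kappa+\varepsilon)}}{2s}.$$
The choice $s=\sigma\sqrt{(\bar\kappa+\varepsilon)/(2\nu)}$ gives $\mathsf V\le(1+\nu)\sigma^2$. Letting $\varepsilon\to0$ proves the upper bound in (5). ∎

## Appendix C: Proof of Theorem 3

In this appendix, $c$ and $C$ denote positive absolute constants and $k=d-1$. The assumptions give $d^2T\le B^2/576$ and $B\ge576d^2$.

**Two facts on round bodies.** For $\|\theta\|\ge1$, $\theta'\neq0$ and $x\in\mathcal X$,
$$\Delta_\theta(x^\star(\theta'))\le4\|\theta-\theta'\|^2,\qquad\|x-x^\star(\theta)\|^2\le4\Delta_\theta(x).\tag{13}$$

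For the first inequality, the Bregman divergence of $J$ is at most that of $2\|\cdot\|$. The latter equals $\|\theta\|\,\big\|\theta/\|\theta\|-\theta'/\|\theta'\|\big\|^2$, which is at most $4\|\theta-\theta'\|^2/\|\theta\|$.

For the second, the convex homogeneous function $2\|\cdot\|-J$ has gradient $p=2\theta/\|\theta\|-x^\star(\theta)$ at $\theta$. Hence $(x+p)^\top v\le2\|v\|$ for all $v$, so $\|x+p\|^2\le4$. Expanding the square gives the claim.

**Upper bounds.** Pull each arm $e_i/2$ exactly $n=\lfloor B/(8d)\rfloor\ge B/(16d)$ times. This gives $\widehat\theta\sim\mathcal N(\theta^\star,4I/n)$. Then pull $x^\star(\widehat\theta)$ in the remaining $N\ge7T/8$ rounds, with average reward $\bar r$ and average noise $\bar\xi$. By (13),
$$\mathbb ER(T)\le3dn+16dT/n\le B.$$

On any round body, $\widehat J=\bar r$ has mean squared error at most
$$1/N+16\,\mathbb E\|\widehat\theta-\theta^\star\|^4\le C(1/T+d^4/B^2).$$

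On the ball, put $A=2\|\widehat\theta\|\bar r-\|\widehat\theta\|^2+4d/n$. Then, exactly,
$$A-\|\theta^\star\|^2=2\|\widehat\theta\|\bar\xi-\big(\|\widehat\theta-\theta^\star\|^2-4d/n\big).$$
The second moment of the right side is $4\,\mathbb E\|\widehat\theta\|^2/N+32d/n^2\le C(1/T+d^3/B^2)$. Since $\|\theta^\star\|\ge1$, the estimate $\widehat J=\sqrt{\max(A,0)}$ has error at most $|A-\|\theta^\star\|^2|$.

**Lower bound on the ball.** The parameters $e_1$ and $(1+T^{-1/2})e_1$ give histories with relative entropy at most $1/2$. Le Cam's two-point bound gives $\mathcal M\ge c/T$.

For the other term, take $\theta^\star=(1,u)$ with $u\in\mathbb R^k$. Let $z_t$ be the last $k$ coordinates of $x_t$, and let $G=\sum_tz_t^{\otimes2}$. The last $k$ coordinates of the best arm are $u/\|\theta^\star\|$, so (13) gives
$$\operatorname{tr}G\le2T\|u\|^2+8R(T).\tag{14}$$

Draw $u\sim\mathcal N(0,(d/B)I)$. Its posterior is Gaussian with covariance $\Sigma=((B/d)I+G)^{-1}$. With probability at least $0.99$ we have $\|u\|^2\le100d^2/B$, which implies $\theta^\star\in\Theta$. By Markov's inequality, with probability at least $0.74$ we also have $R(T)\le4B$. On this event, (14) gives $\operatorname{tr}\Sigma^{-1}\le34B$, and hence
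$$\operatorname{tr}\Sigma^2\ge k^3/(34B)^2.$$

We may assume $\widehat J\in[1,2]$. Given the history, $g=\widehat J^2-1-\|u\|^2$ is a quadratic polynomial in a Gaussian vector, with variance at least $2\operatorname{tr}\Sigma^2$. Such polynomials satisfy
$$\mathbb P\big(|g|\le\alpha\sqrt{\mathbb Eg^2}\big)\le C\sqrt\alpha\quad\text{for all }\alpha>0$$
(Carbery and Wright, 2001, Thm. 8). Choose $\alpha$ so that the right side is $1/4$. With probability at least $0.49$, we then have $\theta^\star\in\Theta$ and
$$4|\widehat J-J(\theta^\star)|\ge|g|\ge ck^{3/2}/B.$$
Thus $\mathcal M\ge cd^3/B^2$.

**Lower bound on round bodies.** The ball is round and $d^4/B^2\le d^2/T$, so we may assume that $d$ exceeds a large absolute constant. We place small bumps on a packing, as is standard in functional estimation (Koltchinskii and Zhilova, 2021). Their heights must be chosen so that no adaptive design can predict them.

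*The body.* Let $r=\delta k/\sqrt B$, where $\delta\in(0,1)$ is a small absolute constant. By the Varshamov–Gilbert bound, there are $M\ge2^{k/8}$ points $u_j\in\{\pm4r/\sqrt k\}^k$ that differ pairwise in at least $k/8$ coordinates. They have norm $4r$ and are more than $2r$ apart.

Fix a smooth $\psi:\mathbb R\to[0,1]$ with $\psi(0)=1$ that vanishes on $[1,\infty)$. For labels $\chi_j\in\{0,1\}$, define
$$f(w)=c_1r^2\sum_j\chi_j\,\psi\big(\|w-u_j\|^2/r^2\big),\qquad J(a,u)=\|(a,u)\|-a f(u/a)\,\mathbf 1\{a>0\}.$$
The bumps have disjoint supports inside $\{\|w\|\le1\}$, so $\|\nabla^2f\|\le Cc_1$. The subtracted term is homogeneous of degree one, and its Hessian has norm at most $Cc_1$ on the unit sphere. For a small absolute $c_1$, the function $J$ is therefore the support function of a round body, whatever the labels.

At $\theta_j=(1,u_j)\in\Theta$, we have
$$J(\theta_j)=\sqrt{1+16r^2}-c_1r^2\chi_j.$$
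Since $\nabla f(u_j)=0$, inequality (14) still holds at these parameters.

*The labels.* Call a set of indices *quadratic* if it equals $\{j:g(u_j)>0\}$ for a polynomial $g$ of degree at most two. These sets have VC dimension at most $d^2$. Since $M\le2^k$, Sauer's lemma bounds their number by $2^{d^3}$.

Put $K=200d^3$. For independent fair labels and a fixed set $A$ with $|A|\ge K$, Hoeffding's inequality shows that
$$\Big|\sum_{j\in A}(2\chi_j-1)\Big|\le|A|/10\tag{15}$$
fails with probability at most $2e^{-d^3}$. By a union bound, we can fix labels such that (15) holds for every quadratic set of size at least $K$.

Now take any strategy within the budget, and let $\theta^\star=\theta_j$ with $j$ uniform. The log-likelihood is quadratic in $u$, so the superlevel sets of the posterior $(p_i)_{i\le M}$ are quadratic. Let $\mathcal L$ be a list of the $K$ most likely indices. Every superlevel set of size less than $K$ lies in $\mathcal L$. Writing $p_i=\int_0^1\mathbf 1\{p_i>y\}\,dy$ and using (15), we get
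$$\Big|\sum_ip_i(2\chi_i-1)\Big|\le\frac1{10}+\sum_{i\in\mathcal L}p_i.\tag{16}$$

*The information.* We bound the mutual information $\mathcal I$ between $j$ and the history by comparison with a Gaussian mixture, as in Kakade and Ng (2004). Let $\ell(u)$ be the likelihood of the history, and let $\tau^2=\delta k/B$. A Gaussian integral gives
$$\int\ell\,d\mathcal N(0,\tau^2I)=\det(I+\tau^2G)^{-1/2}\max_w\ell(w)e^{-\|w\|^2/(2\tau^2)}\ge\ell(u_j)\exp\Big(-\frac{\tau^2}2\operatorname{tr}G-\frac{8r^2}{\tau^2}\Big).$$
Mutual information is at most the average relative entropy to any fixed law. Taking this mixture as the fixed law and using (14),
$$\mathcal I\le\frac{8r^2}{\tau^2}+16\tau^2Tr^2+4\tau^2B\le13\delta k.$$
Fano's inequality for lists now gives
$$\mathbb P(j\in\mathcal L)\le\frac{\mathcal I+\log2}{\log(M/K)}\le\frac1{10}$$
for $\delta$ small and $d$ large.

By (16), no rule predicts $\chi_j$ with probability above $0.6$. An estimate of $J(\theta_j)$ with error below $c_1r^2/2$ determines $\chi_j$. The mean squared error is therefore at least $0.1\,c_1^2r^4\ge cd^4/B^2$. ∎
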